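\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\asc}{\mathrm{asc}}
\newcommand{\des}{\mathrm{des}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\wexc}{\mathrm{wexc}}
\newcommand{\stat}{\mathrm{stat}}

\begin{document}

\title{Differentially Transcendental Distributions of Descents and Excedances over Pattern-Avoiding Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-variable generating functions that count the permutations avoiding a single pattern by length and descents, and by length and excedances. For every pattern of length at least 4, with at most four exceptions in each length, we show that at least one of these series is not D-algebraic, and hence not D-finite. The descent series is not D-algebraic for 1324, for every pattern $\alpha\oplus1324\oplus\beta$, and for every direct sum of copies of 1 and 21 in which some 21 is neither first nor last. The excedance series is not D-algebraic for any pattern other than 321 and the direct sums of copies of 1 and 21.
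\end{abstract}

\section{Introduction}

Write $[n]=\{1,\dots,n\}$ and let $\mathcal{S}_n$ be the set of permutations of $[n]$. A permutation $\pi$ \emph{contains} a pattern $\rho$ if some subsequence of $\pi$ is ordered like $\rho$, and it \emph{avoids} $\rho$ if there is no such subsequence. For instance, 251463 contains 1324 because of the entries 2546. We write $\mathcal{S}_n(\rho)$ for the set of $\rho$-avoiding members of $\mathcal{S}_n$, and $|\rho|$ for the length of $\rho$.

The increasing and decreasing permutations of length $m$ are $I_m$ and $J_m$. The \emph{direct sum} $\alpha\oplus\beta$ consists of a copy of $\alpha$ followed by a copy of $\beta$ on larger values. In the \emph{skew sum} $\alpha\ominus\beta$, the copy of $\beta$ uses smaller values. Every permutation is uniquely a direct sum of indecomposable permutations, called its \emph{components}. A component is \emph{inner} if it is neither the first nor the last. Thus $1324=1\oplus21\oplus1$ has the inner component 21.

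Our statistics are ascents, descents, excedances, and weak excedances:
\begin{align*}
\asc(\pi)&=\left|\{i \mid \pi_i<\pi_{i+1}\}\right|,&
\des(\pi)&=\left|\{i \mid \pi_i>\pi_{i+1}\}\right|,\\
\exc(\pi)&=\left|\{i \mid \pi_i>i\}\right|,&
\wexc(\pi)&=\left|\{i \mid \pi_i\geq i\}\right|.
\end{align*}
Over all of $\mathcal{S}_n$, each is counted by the Eulerian numbers. Over $\mathcal{S}_n(\rho)$, we set
$$\mathrm{a}_{n,k}^{\stat}(\rho)=\left|\{\pi\in\mathcal{S}_n(\rho)\mid \stat(\pi)=k\}\right|,
\qquad
A_\rho^{\stat}(q,z)=\sum_{n\geq0}\sum_{k\geq0}\mathrm{a}_{n,k}^{\stat}(\rho)q^kz^n.$$
If $\rho^r$ and $\rho^{-1}$ are the reverse and the inverse of $\rho$, then
\begin{align}
A_\rho^{\asc}(q,z)=A_{\rho^r}^{\des}(q,z)&=1+q^{-1}\left(A_\rho^{\des}(q^{-1},qz)-1\right),\label{E:asc}\\
A_{\rho^{-1}}^{\wexc}(q,z)&=A_\rho^{\exc}(q^{-1},qz).\label{E:wexc}
\end{align}

When $|\rho|=3$, the series $A_\rho^{\des}$ is algebraic, and one would like formulas for longer patterns as well. A series $F(q,z)$ is \emph{D-algebraic} if it satisfies a nonzero polynomial differential equation in $q$ and another in $z$, both with coefficients in $\mathbb{C}(q,z)$. Otherwise it is \emph{differentially transcendental}. It is \emph{D-finite} if both equations can be chosen linear. Algebraic series are D-finite, and D-finite series are D-algebraic.

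We show that even the largest of these classes is too small for almost every pattern. For each $r\geq4$ and each $\rho\in\mathcal{S}_r$ other than
\begin{equation}\label{E:four}
I_r,\qquad 21\oplus I_{r-2},\qquad I_{r-2}\oplus21,\qquad 21\oplus I_{r-4}\oplus21,
\end{equation}
at least one of $A_\rho^{\des}$ and $A_\rho^{\exc}$ is not D-algebraic. Table \ref{T:results} shows which statistic is used for which pattern. In particular, the distribution of descents over 1324-avoiding permutations is not D-algebraic. We make no claim about the patterns in \eqref{E:four}, or about the one-variable series obtained by setting $q=1$.

Section \ref{S:history} reviews earlier work, and Section \ref{S:equations} gives two restrictions on the coefficients of a D-algebraic series. In Section \ref{S:descents} we show that descents violate the first restriction, by way of an extremal problem on words. In Section \ref{S:excedances} we show that excedances violate the second.

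\begin{table}[hbt]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Pattern $\rho$&$\stat$&Result\\
\hline
$\alpha\oplus1324\oplus\beta$, where $\alpha$ and $\beta$ may be empty&$\asc$, $\des$&Thm.~\ref{T:des}\\
\hline
every component is 1 or 21, and some 21 is inner&$\asc$, $\des$&Thm.~\ref{T:des}\\
\hline
some component has length at least 3, and $\rho\neq321$&$\exc$&Thm.~\ref{T:exc}\\
\hline
\end{tabular}
\end{center}
\caption{Cases in which $A_\rho^{\stat}(q,z)$ is not D-algebraic}
\label{T:results}
\end{table}

\section{History}\label{S:history}

\subsection{Statistics over Pattern Classes}

Bukata, Kulwicki, Lewandowski, Pudwell, Roth, and Wheeland \cite{BKLPRW} treated descents, peaks, and related statistics over permutations avoiding one or two patterns of length 3. For a non-monotone pattern of length 3, descents give the Narayana numbers. For a monotone one, Barnabei, Bonetti, and Silimbani \cite{BBS} found an algebraic generating function. Elizalde \cite{E04,E11} studied excedances together with fixed points. He obtained algebraic series for 132, 213, and 321, and continued fractions for 231 and 312. Results for longer patterns often compare two distributions without computing them. An example is Bloom's theorem \cite{Bl} that 1423, 2314, and 2413 have the same distribution of descent sets.

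\subsection{Series That Are Not D-finite}

Garrabrant and Pak \cite{GP} constructed a large finite set of patterns whose counting series is not D-finite. Examples with two patterns of length 4 are now known \cite{ZJ,X1}, and differential transcendence for pattern classes is studied in \cite{X2}. For the single pattern 1324, Conway, Guttmann, and Zinn-Justin \cite{CGZ} gave numerical evidence that the counting series is not D-finite. Our theorem on 1324 concerns a finer series and excludes a larger class of equations.

The idea of keeping a second variable and examining the poles of the coefficients is due to Guttmann and Enting \cite{GE}. Rechnitzer \cite{R} used it to prove that a two-variable series for self-avoiding polygons is not D-finite. That method needs infinitely many poles, and our argument for excedances is of this kind. For descents only finitely many poles occur, so we examine the order of a single pole instead.

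\section{Differential Equations}\label{S:equations}

A series is D-algebraic exactly when its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb{C}(q,z)$; see \cite[Section 6]{BBR}. The property is therefore preserved by adding or multiplying by a rational function. By the chain rule, it is also preserved by the substitution in \eqref{E:asc} and \eqref{E:wexc} and by $z\mapsto z/(1-q)$. Moreover, if $F$ is D-algebraic and $\delta$ is a combination of $\partial_q$ and $\partial_z$ with polynomial coefficients, then $F,\delta F,\delta^2F,\dots$ are algebraically dependent over $\mathbb{C}(q,z)$.

The next lemma is a form of an argument of Hurwitz \cite{H}. Part (a) is close to a theorem of Sibuya and Sperber \cite{SS}, and real exponents were treated by Grigoriev and Singer \cite{GS}. We prove the version that we need. The degree of a rational function means the degree of its numerator minus that of its denominator.

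\begin{lemma}\label{L:hurwitz}
Let $H=\sum_s h_s(x)t^s$, where $h_s\in\mathbb{C}(x)$, the exponents $s$ are nonnegative reals, and only finitely many of them lie below any given bound. Put $\delta=t\partial_t$. Suppose that $\Phi(H,\delta H,\dots,\delta^rH)=0$ for a nonzero polynomial $\Phi$ whose coefficients are finite sums of the same form.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that $\deg h_s\leq C(s+1)$ for all $s$.
\item[(b)] If $H\in\mathbb{Q}(x)[[t]]$ and $\Phi$ has coefficients in $\mathbb{Q}(x)[t]$, then the poles of the functions $h_s$ are algebraic numbers of bounded degree.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Phi$ of least total degree, and let $\Phi_i$ be its partial derivative with respect to the argument $\delta^iH$. By minimality, the $\Phi_i$ do not all vanish at $H$. Let $v$ be the least exponent in any $\Phi_i(H)$, and let $p_i$ be the coefficient of $t^v$ in $\Phi_i(H)$.

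Fix an integer $N>v$ and write $H=H_0+t^NY$, where $H_0$ consists of the terms with exponent at most $N$. Then $Y=\sum y_st^s$ has only positive exponents. Taylor's formula gives
$$0=\Phi(H_0)+t^N\sum_i\Phi_i(H_0)\,(\delta+N)^iY+t^{2N}\Psi(Y,\dots,\delta^rY)$$
for a polynomial $\Psi$. Here $\Phi_i(H_0)$ agrees with $\Phi_i(H)$ up to exponent $N$. Dividing by $t^{N+v}$, we obtain
$$P(\delta)Y=R(Y,\dots,\delta^rY),\qquad P(T)=\sum_ip_i(T+N)^i\neq0,$$
where the coefficients of the polynomial $R$ are finite sums with only positive exponents. For the constant term of $R$, this holds because every other term of the equation has only positive exponents.

Clear the denominators in $x$ from $P$ and $R$. Choose $\epsilon>0$ and $D\geq0$ so that the coefficients of $R$ have exponents at least $\epsilon$ and degree at most $D$ in $x$. Comparing coefficients of $t^s$ shows that $P(s)y_s$ is a combination of products $y_{s_1}\cdots y_{s_j}$ with $s_1+\cdots+s_j\leq s-\epsilon$. The coefficients in this combination are polynomials of degree at most $D$. For all but finitely many $s$, the factor $P(s)$ is a nonzero polynomial in $x$.

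Choose $C\geq D/\epsilon$ so that $\deg y_s\leq Cs$ for the exceptional $s$. For all other $s$, induction gives $\deg y_s\leq D+C(s-\epsilon)\leq Cs$. This proves (a). For (b), the same argument runs over $\mathbb{Q}$. By induction, a pole of $y_s$ is either a pole of one of the exceptional coefficients or a root of some nonzero $P(s')\in\mathbb{Q}[x]$. These polynomials have bounded degree.
\end{proof}

\section{Descents}\label{S:descents}

\begin{theorem}\label{T:des}
Suppose that either $\rho=\alpha\oplus1324\oplus\beta$ for some possibly empty permutations $\alpha$ and $\beta$, or every component of $\rho$ is 1 or 21 and some inner component is 21. Then neither $A_\rho^{\des}(q,z)$ nor $A_\rho^{\asc}(q,z)$ is D-algebraic.
\end{theorem}

By \eqref{E:asc}, it is enough to treat descents, and the conclusion also holds for $\rho^r$. The word ``inner'' cannot be dropped, as the pattern $132=1\oplus21$ shows.

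We pass from permutations to words over $[m]$, whose generating function is rational. The order of its dominant pole is asymptotically linear in $m$. We show that it falls short of this linear function by an amount that tends to infinity, and that Lemma \ref{L:hurwitz} forbids such behavior.

\subsection{Words and Schemes}

For a word $w$ over $[m]$, form the permutation $\pi(w)$ by listing the positions of the 1s in increasing order, then the positions of the 2s, and so on. For example, $\pi(1212)=1324$. An \emph{occurrence} of $\rho$ in $w$ is a subsequence $v$ with $\pi(v)=\rho$. Thus $w$ avoids $\rho$ exactly when $\pi(w)$ does. Two facts follow directly from the definition.
\begin{enumerate}
\item[(W1)] An occurrence of 21 is a pair $cb$ with $b<c$. An occurrence of $\alpha\oplus\beta$ is an occurrence $u$ of $\alpha$ followed by an occurrence $v$ of $\beta$ with $\max u\leq\min v$.
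\item[(W2)] From any $\des(\rho)+1$ letters one can form a word $v$ with $\pi(v)=\rho$.
\end{enumerate}
Let $W_m(z)$ count the $\rho$-avoiding words over $[m]$ by length. A permutation of length $n$ with $k$ descents equals $\pi(w)$ for exactly $\binom{n+m-1-k}{n}$ words $w$ over $[m]$. Hence
\begin{equation}\label{E:words}
W(q,z):=\sum_{m\geq1}W_m(z)q^m=\frac{q}{1-q}\,A_\rho^{\des}\left(q,\frac{z}{1-q}\right).
\end{equation}

Put $d=\des(\rho)$, and write $S^*$ for the set of all words over $S$. A \emph{scheme} for $\rho$ over $[m]$ is a sequence of pairs $(S_1,x_1),\dots,(S_\ell,x_\ell)$ such that $S_i$ is a $d$-element subset of $[m]$, $x_i\in[m]\setminus S_i$, and every word in
$$S_1^*\,x_1\,S_2^*\,x_2\cdots S_\ell^*\,x_\ell$$
avoids $\rho$. We call the sets $S_i$ \emph{windows}; they are empty if $d=0$. Let $U(S)$ be the word that runs through the letters of $S$ a total of $|\rho|$ times. It is enough to test avoidance on the single word $U(S_1)x_1\cdots U(S_\ell)x_\ell$. By (W2), no pair appears $|\rho|$ times in a scheme. The schemes over $[m]$ therefore have a maximum length, which we denote by $\ell_\rho(m)$.

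The first lemma uses automata in the manner of Br\"and\'en and Mansour \cite{BM}.

\begin{lemma}\label{L:pole}
If $d\geq1$, then $W_m(z)$ is rational, and the order of its pole at $z=1/d$ is $\ell_\rho(m)$ or $\ell_\rho(m)+1$.
\end{lemma}

\begin{proof}
Define the state of a word to be its set of subsequences of length at most $|\rho|$. The state determines whether the word avoids $\rho$. Appending a letter either fixes the state or enlarges it, and the result depends only on the state and the letter. By (W2), at most $d$ letters fix an avoiding state.

Group the avoiding words by their sequence $x_1,\dots,x_r$ of state-changing letters. There are finitely many groups, each of the form $S_1^*x_1\cdots S_r^*x_rS_{r+1}^*$ with $x_i\notin S_i$ and $|S_i|\leq d$. Such a group contributes $z^r\prod_i(1-|S_i|z)^{-1}$. Its pairs $(S_i,x_i)$ with $|S_i|=d$ form a scheme, so the order of the pole is at most $\ell_\rho(m)+1$.

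Conversely, since $x_i\notin S_i$, each word generated by a scheme of length $\ell$ is generated only once. Hence $W_m(z)\geq z^\ell(1-dz)^{-\ell}$ for $0<z<1/d$.
\end{proof}

\begin{lemma}\label{L:slope}
If $\rho$ has at least two components, then $\kappa_\rho=\lim_{m\to\infty}\ell_\rho(m)/m$ exists and is finite, and
$$\Delta_\rho(m):=\kappa_\rho m-\ell_\rho(m)\geq0\quad\text{for all }m.$$
\end{lemma}

\begin{proof}
Follow one scheme by another on strictly smaller letters. The result is a scheme, because $\rho$ is not a skew sum of two nonempty permutations. So $\ell_\rho$ is superadditive, and by Fekete's lemma it suffices to show that $\ell_\rho(m)=O(m)$.

Marcus and Tardos \cite{MT} proved that there is an integer $C$ such that every 0--1 matrix of size $m\times N$ with more than $C(m+N)$ ones contains the permutation matrix of $\rho$. Cut a scheme into consecutive pieces, closing a piece as soon as it involves at least $2C$ letters. Every piece involves at most $2C+d$ letters, so its length is bounded. Suppose that $N$ pieces are closed. The matrix recording which letters appear in which closed pieces has at least $2CN$ ones, and it does not contain the matrix of $\rho$. Therefore $N\leq m$.
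\end{proof}

By definition, $\Delta_\rho(m)=o(m)$. We now come to the criterion.

\begin{prop}\label{P:criterion}
Suppose that $\rho$ has a descent and at least two components. If $\Delta_\rho(m)\to\infty$, then $A_\rho^{\des}(q,z)$ is not D-algebraic.
\end{prop}

\begin{proof}
Assume otherwise, and put $t=1-dz$. By \eqref{E:words}, the series $H=tW$ is D-algebraic. It therefore satisfies a nonzero polynomial equation, with coefficients in $\mathbb{C}[q,t]$, for the derivation $\delta=\kappa_\rho q\partial_q+t\partial_t$. The coefficient of each power of $q$ in this equation is an identity between rational functions of $t$. So the equation remains true when every $W_m$ is expanded as a Laurent series in $t$.

Substitute $q=xt^{\kappa_\rho}$, which turns $\delta$ into $t\partial_t$. By Lemma \ref{L:pole}, the term $tW_mq^m$ becomes $x^m$ times a series in $t$ whose least exponent $s_m$ is $\Delta_\rho(m)$ or $\Delta_\rho(m)+1$. Since $s_m\to\infty$, the result is a series $\sum h_s(x)t^s$ of the kind allowed in Lemma \ref{L:hurwitz}, and each $h_s$ is a polynomial. The monomial $x^m$ appears in $h_{s_m}$. Part (a) of that lemma gives $m\leq C(\Delta_\rho(m)+2)$, which contradicts $\Delta_\rho(m)=o(m)$.
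\end{proof}

\subsection{Ascents in 1324-Avoiding Words}

By (W1), an occurrence of 1324 in a word is a subsequence $acbe$ with $a\leq b<c\leq e$. Its first three letters form an occurrence of 132, and its last three an occurrence of 213. An \emph{ascent} of a word is a pair of adjacent letters $w_i<w_{i+1}$, called its \emph{bottom} and its \emph{top}.

The next lemma is the source of the unbounded shortfall. Its proof starts from a version for words of the staircase decomposition of Bevan, Brignall, Elvey Price, and Pantone \cite{BBEP}.

\begin{lemma}\label{L:ascents}
If a nonempty 1324-avoiding word $w$ over $[m]$ has $4m-K$ ascents, then $K\geq1$ and $m\leq(7K)^{K+2}$.
\end{lemma}

\begin{proof}
We first cut $w$ into blocks. Set $t_0=0$. As long as $t_{i-1}$ is not the last position, let $v_i$ be the least of the first $t_{i-1}+1$ letters of $w$, and let $t_i$ be the last position holding a letter that is at least $v_i$. Block $i$ consists of positions $t_{i-1}+1,\dots,t_i$. This gives $n$ nonempty blocks, with $v_1>\cdots>v_n$, and no ascent joins two blocks.

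Put $v_0=m+1$ and $v_{n+1}=1$. The sets $Z_i=\{a\mid v_i\leq a<v_{i-1}\}$ partition $[m]$, and only $Z_{n+1}$ can be empty. Write $z_i=|Z_i|$. All letters in block $i$ lie in $Z_i\cup Z_{i+1}$. For this block, call the members of $Z_i$ \emph{upper} and those of $Z_{i+1}$ \emph{lower}. The upper letters in the block avoid 213, since an occurrence would be preceded by $v_i$. The lower letters avoid 132, since the block ends in an upper letter.

An ascent in the block is \emph{upper}, \emph{lower}, or \emph{mixed}, according to its two letters. The top of an upper ascent is the first appearance of that letter in the block. The bottom of a lower ascent is the last appearance of that letter in the block. So upper ascents have distinct tops, and lower ascents have distinct bottoms.

If $xy$ and $x'y'$ are successive mixed ascents, then $x'<x$ or $y'<y$. In the first case $x'$ does not appear in the block before $xy$. In the second case $y$ does not appear in the block after $x'y'$. Hence the number of mixed ascents is at most the number of their distinct bottoms plus the number of their distinct tops.

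Call a member of $Z_i$ \emph{good} for block $i$ if it is the top of both an upper and a mixed ascent there. Call a member of $Z_{i+1}$ good for block $i$ if it is the bottom of both a lower and a mixed ascent there. Let $b_i$ count the members of $Z_i\cup Z_{i+1}$ that are not good. Then block $i$ has at most $2z_i+2z_{i+1}-b_i$ ascents. Also $b_i\geq1$, because $v_i$ is not good. Summing over the blocks gives
\begin{equation}\label{E:loss}
K\geq 2z_1+2z_{n+1}+b_1+\cdots+b_n.
\end{equation}
In particular, $1\leq n\leq K$. It remains to bound the numbers $z_i$.

Let $h_i$ be the greatest length of a strictly increasing subsequence of lower letters in block $i$.

\medskip\noindent
\emph{Claim.} Suppose that positions $r_1<\cdots<r_{s+1}$ of block $i$ hold upper letters, that none of these letters exceeds the last, and that a lower letter lies between any two of them. Then $h_i\geq s-b_i$.
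\medskip

Since $w$ avoids 1324, each lower letter between $r_j$ and $r_{s+1}$ is smaller than each lower letter before $r_j$. Let $\xi_j$ be the largest lower letter between $r_j$ and $r_{j+1}$. Then $\xi_1>\cdots>\xi_s$. Before $r_{s+1}$, the letter $\xi_j$ appears only between $r_j$ and $r_{j+1}$, and there it is not the bottom of a lower ascent. So every good $\xi_j$ appears again in the block after $r_{s+1}$. These later appearances are in increasing order, because the lower letters avoid 132. This proves the claim.

We apply the claim twice. First let $i\geq2$, and take an increasing subsequence of length $h_{i-1}$ among the lower letters in block $i-1$. Its letters are upper for block $i$. Let $c_1>\cdots>c_h$ be those that are good for block $i$, so that $h\geq h_{i-1}-b_i$. In block $i$, every $c_j$ precedes every $c_{j+1}$, since otherwise $w$ would contain $c_{j+1}c_jc_{j+1}c_j$. For $j<h$, let $u_jc_j$ be the upper ascent with top $c_j$. We have $u_j<c_h$, since otherwise $c_hc_ju_jc_j$ would be an occurrence of 1324. This ascent holds the first $c_j$ in the block, so a mixed ascent with top $c_j$ lies between it and the first $c_{j+1}$. The claim now applies to $u_1,\dots,u_{h-1},c_h$, and gives
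$$h_i\geq h-1-b_i\geq h_{i-1}-3b_i.$$
Since $h_n\leq z_{n+1}$, it follows from \eqref{E:loss} that $h_i\leq4K$ for all $i$.

Second, if one letter is the top of $s+1$ mixed ascents in block $i$, the claim gives $s\leq h_i+b_i\leq5K$. So block $i$ has at most $(5K+1)z_i$ mixed ascents. Every good lower letter is the bottom of one of them, and therefore
$$z_{i+1}\leq(5K+1)z_i+b_i\leq7Kz_i.$$
As $z_1\leq K$ and $n\leq K$, we conclude that $m\leq(K+1)K(7K)^K\leq(7K)^{K+2}$.
\end{proof}

\subsection{Patterns Whose Inner Components Are 21}

\begin{prop}\label{P:base}
Let $\rho=\lambda_0\oplus\lambda_1\oplus\cdots\oplus\lambda_{g+1}$, where $g\geq1$, $\lambda_1=\cdots=\lambda_g=21$, and $\lambda_0,\lambda_{g+1}\in\{1,21\}$. Let $\eta$ be the number of end components equal to 21. Then
$$\kappa_\rho=5g+1+\eta\qquad\text{and}\qquad\Delta_\rho(m)\to\infty.$$
\end{prop}

For example, $\kappa_{1324}=6$. The proposition follows at once from the next two lemmas, in which $\rho$, $g$, and $\eta$ are as above.

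\begin{lemma}\label{L:upper}
As $m\to\infty$, we have $(5g+1+\eta)m-\ell_\rho(m)\to\infty$.
\end{lemma}

\begin{proof}
Take a scheme of length $\ell\geq1$. Label the letters of $S_i$ in increasing order as $s_h(i)$, where $h$ runs over the indices with $\lambda_h=21$. For $0\leq h\leq g$, consider all occurrences of $\lambda_0\oplus\cdots\oplus\lambda_h$ in words of $S_1^*x_1\cdots x_{i-1}S_i^*$. Let $\theta_h(i)$ be the least possible maximum letter of such an occurrence, or $\infty$ if there is none. Put $\theta_{-1}=0$ and $\theta_{g+1}=\infty$. Whenever $\lambda_h=21$, we have
\begin{equation}\label{E:interlace}
\theta_{h-1}(i)\leq s_h(i)<\theta_h(i).
\end{equation}
Indeed, by (W2), the letters of $S_i$ up to $s_h(i)$ can form the part of $\rho$ before $\lambda_h$. This gives the first inequality. The letters from $s_h(i)$ upward can form the part after $\lambda_h$, so a failure of the second inequality would produce $\rho$.

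Each $\theta_h(i)$ is nonincreasing in $i$. So there are at most $(g+1)m$ indices $i<\ell$ for which some $\theta_h$ changes between $i$ and $i+1$. Consider any other $i<\ell$, and choose $h$ with $\theta_{h-1}(i)\leq x_i<\theta_h(i)$. If $\lambda_h=1$, then $x_i$ would either lower $\theta_0$ or complete $\rho$. Hence $\lambda_h=21$. The letters $s_h(i),x_i,s_h(i+1)$ all lie in $[\theta_{h-1}(i),\theta_h(i))$. A decrease among them would lower $\theta_h$ or complete $\rho$. Since $x_i\neq s_h(i)$, it follows that $s_h(i)<s_h(i+1)$. Thus $\ell-1$ is at most $(g+1)m$ plus the total number of ascents in the words $s_h=s_h(1)\cdots s_h(\ell)$.

For $1\leq h\leq g$, the word $s_h$ avoids 1324. Indeed, by \eqref{E:interlace}, a subsequence $acb$ with $a\leq b<c$ brings $\theta_h$ down to at most $c$, and all later letters of $s_h$ are then below $c$. By Lemma \ref{L:ascents}, the number of ascents of $s_h$ falls short of $4m$ by an amount that tends to infinity with $m$.

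In the same way, if $\lambda_0=21$, then $s_0$ avoids 213, so its ascents have distinct tops. If $\lambda_{g+1}=21$, then $s_{g+1}$ avoids 132, so its ascents have distinct bottoms. These words contribute at most $\eta m$ ascents. Since $(g+1)+4g+\eta=5g+1+\eta$, the lemma follows.
\end{proof}

\begin{lemma}\label{L:lower}
We have $\kappa_\rho\geq5g+1+\eta$.
\end{lemma}

\begin{proof}
It suffices to build a long sequence of windows $S_1,S_2,\dots$, with consecutive windows distinct, such that all words in $S_1^*S_2^*\cdots$ avoid $\rho$. Choosing $x_i\in S_{i+1}\setminus S_i$ then gives a scheme. Suppose first that $\eta=2$. The windows will be the successive positions of $g+2$ tokens, numbered $0,\dots,g+1$, that stand on letters.

Fix $p\geq2$. The alphabet has a least letter $\bot$, a greatest letter $\top$, and $p+g$ groups of $p+1$ consecutive letters between them. There are $p$ rounds. The first uses the top $g+1$ groups, and each later round shifts down by one group. Within a round, number the groups in use $0,\dots,g$ from the bottom, and write group $h$ as
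$$u_h<y_{h,p}<\cdots<y_{h,1}.$$
Put $y_{-1,j}=\bot$. A round starts with token 0 on $\bot$, token $g+1$ on $\top$, and token $h$ on $u_h$ for $1\leq h\leq g$. For $j=1,\dots,p$ in turn, make the following moves.
\begin{enumerate}
\item For $h=1,\dots,g$, move token $h$ to $y_{h,j}$.
\item For $h=0,\dots,g$, first move token $h$ to $y_{h,j}$. Then, in a single \emph{joint move}, take token $h$ to $y_{h-1,j}$ and token $h+1$ to $y_{h,j}$.
\item Return token $g+1$ to $\top$. If $j<p$, return tokens $1,\dots,g$ to $u_1,\dots,u_g$, one at a time.
\end{enumerate}
To finish the round, move token $g+1$ to $u_g$ and back to $\top$. Then, for $h=g,\dots,1$ in turn, move token $h$ through $y_{h-1,p-1},\dots,y_{h-1,1}$ and on to $u_{h-1}$. A round has $(5g+3)p-g+2$ moves.

For $1\leq h\leq g+1$, let $\mu_h(t)$ be the least letter visited by token $h$ up to time $t$. Put $\mu_0=-\infty$ and $\mu_{g+2}=\infty$. For $0\leq h\leq g$, the value $\mu_{h+1}$ starts a round above group $h$. It falls to $y_{h,1},\dots,y_{h,p}$ at the joint moves of tokens $h$ and $h+1$, and finally to $u_h$. We check two properties.
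\begin{enumerate}
\item[(i)] At each time $t$, token $h$ is below $\mu_{h+1}(t)$.
\item[(ii)] If token $h$ is on $c$ at time $t$ and on $b$ at a later time $t'$, where $\mu_h(t)\leq b<c$, then $\mu_{h+1}(t')\leq c$.
\end{enumerate}
Property (i) follows from the description of $\mu_{h+1}$. It shows that the tokens stay in order, so every move changes the window. Property (ii) holds for token 0, because token 1 takes over each letter above $\bot$ as token 0 leaves it. For token $g+1$ the hypothesis of (ii) never holds, because each visit below $\top$ is to a new minimum.

For $1\leq h\leq g$, abbreviate $u=u_h$, $y_j=y_{h,j}$, and $y'_j=y_{h-1,j}$. In one round, token $h$ visits
$$(u\,y_1\,y'_1\,y_1\,y'_1)\cdots(u\,y_p\,y'_p\,y_p\,y'_p)\;y'_{p-1}\cdots y'_1\,u_{h-1}.$$
From the whole history of this token, keep only the letters below the current value of $\mu_{h+1}$, and suppress immediate repetitions. Property (ii) holds if the resulting word always avoids 132. Between falls of $\mu_{h+1}$ this word only grows. Just before the fall to $y_j$, just before the fall to $u$, and at the end of the round, it is respectively
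\begin{gather*}
(y_j\cdots y_p\,y_{p-1}\cdots y_j)\;u\,y'_1\cdots u\,y'_{j-1}\;u\,y_j\,y'_j\,y_j,\\
u\,y'_1\,u\,y'_2\cdots u\,y'_p,\qquad\text{and}\qquad
y'_1\cdots y'_p\,y'_{p-1}\cdots y'_1\,u_{h-1}.
\end{gather*}
The factor in parentheses comes from the previous round and is absent in the first round. In each of these words, a letter that follows a larger letter $c$ is smaller than everything preceding that $c$. So the words avoid 132, and (ii) holds.

We now show by induction on $h$ that an occurrence of $\lambda_0\oplus\cdots\oplus\lambda_h$ ending in window $t'$ has maximum letter at least $\mu_{h+1}(t')$. Let its last two letters be $c$, from window $t$, and $b$, from window $t'$. The induction hypothesis gives $\mu_h(t)\leq b<c$; for $h=0$ this is trivial. Suppose that $c<\mu_{h+1}(t')$. At times $t$ and $t'$, the tokens below token $h$ are below $\mu_h(t)$, and the tokens above it are on letters at least $\mu_{h+1}(t')$. So both $c$ and $b$ come from token $h$, contrary to (ii). This completes the induction. For $h=g+1$, the statement says that $\rho$ does not occur.

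If $\lambda_0=1$, delete token 0. This removes $p$ moves from each round. If $\lambda_{g+1}=1$, delete token $g+1$, which removes $p+2$ moves. The remaining windows avoid $\rho$, since a deleted token would extend an end component 1 of an occurrence to a 21 within the same window. In all cases we obtain a scheme of length at least $p\bigl((5g+1+\eta)p-g\bigr)$ over $(p+g)(p+1)+2$ letters. Letting $p\to\infty$ proves the lemma.
\end{proof}

\subsection{Adding Components}

The last step attaches arbitrary permutations to the patterns of Proposition \ref{P:base}. It needs no knowledge of their longest schemes. The coloring and the construction below are modeled on arguments for growth rates due to B\'ona \cite{Bo} and to Albert, Pantone, and Vatter \cite{APV}.

\begin{lemma}\label{L:add}
If $\rho=\alpha\oplus1\oplus\beta$ with $\alpha$ and $\beta$ nonempty, then
$$\kappa_\rho=\kappa_{\alpha\oplus1}+\kappa_{1\oplus\beta}
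\qquad\text{and}\qquad
\Delta_\rho(m)\geq\Delta_{\alpha\oplus1}(m)+\Delta_{1\oplus\beta}(m).$$
\end{lemma}

\begin{proof}
Take a scheme for $\rho$. Split each window $S_i$ into the set $S_i'$ of its $\des(\alpha)$ least letters and the set $S_i''$ of its $\des(\beta)$ greatest letters. Consider the word
$$U(S_1)^3x_1\cdots U(S_\ell)^3x_\ell.$$
Color an entry blue if it ends an occurrence of $\alpha\oplus1$, and red otherwise. The red entries avoid $\alpha\oplus1$, and the blue entries avoid $1\oplus\beta$.

Look at the middle copy of $U(S_i)$. An entry from $S_i''$ is blue, because the first copy contains $\alpha$ on the letters $S_i'\cup\{\min S_i''\}$. An entry from $S_i'$ is red, because the third copy contains $\beta$ on the letters $\{\max S_i'\}\cup S_i''$. So the pairs $(S_i',x_i)$ with $x_i$ red form a scheme for $\alpha\oplus1$, and the pairs $(S_i'',x_i)$ with $x_i$ blue form a scheme for $1\oplus\beta$. Therefore
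\begin{equation}\label{E:sub}
\ell_\rho(m)\leq\ell_{\alpha\oplus1}(m)+\ell_{1\oplus\beta}(m).
\end{equation}

Conversely, for large $M$, let $R$ and $B$ be longest schemes over $[M]$ for $\alpha\oplus1$ and for $1\oplus\beta$. Take disjoint intervals $Z_1>\cdots>Z_{n+2}$ of $M$ letters each, and let $R_i$ and $B_i$ be the copies of $R$ and $B$ over $Z_i$. For $i=1,\dots,n$ in turn, list the pairs of $R_{i+1}$, enlarging each window by the first window of $B_i$. Then list the pairs of $B_i$, enlarging each window by the first window of $R_{i+2}$.

In a word generated by this sequence, color the entries from copies of $R$ red and those from copies of $B$ blue. As in Lemma \ref{L:slope}, the red entries avoid $\alpha\oplus1$ and the blue entries avoid $1\oplus\beta$. Every red entry that follows a blue entry is smaller than it. Suppose that $\rho$ occurs. If the entry between $\alpha$ and $\beta$ is red, then all entries before it in the occurrence are red. If it is blue, then all entries after it are blue. Both cases are impossible, so we have a scheme for $\rho$. Hence
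$$\ell_\rho\bigl((n+2)M\bigr)\geq n\bigl(\ell_{\alpha\oplus1}(M)+\ell_{1\oplus\beta}(M)\bigr).$$
Letting $n$ and $M$ tend to infinity gives $\kappa_\rho\geq\kappa_{\alpha\oplus1}+\kappa_{1\oplus\beta}$. Both assertions now follow from \eqref{E:sub}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:des}]
Suppose that $\Delta_\tau(m)\to\infty$. If the first component of $\tau$ is 1, then Lemmas \ref{L:slope} and \ref{L:add} give $\Delta_{\alpha\oplus\tau}(m)\to\infty$ for every $\alpha$. If the last component of $\tau$ is 1, they give the same for every $\tau\oplus\beta$.

For the first family in the theorem, take $\tau=1324$. For the second, take a maximal run of components 21 that includes an inner component of $\rho$. Let $\tau$ consist of this run together with the neighboring component 1 on each side where there is one. In both cases Proposition \ref{P:base} applies to $\tau$, so $\Delta_\rho(m)\to\infty$. Proposition \ref{P:criterion} completes the proof.
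\end{proof}

\section{Excedances}\label{S:excedances}

We now turn to patterns with a longer component.

\begin{theorem}\label{T:exc}
If $\rho\neq321$ has a component of length at least 3, then $A_\rho^{\exc}(q,z)$ is not D-algebraic.
\end{theorem}

The exception is necessary, since $A_{321}^{\exc}$ is algebraic \cite{E04}. We show that the $\rho$-avoiding permutations whose number of excedances is within $k$ of an extreme have infinitely many different growth rates as $k$ varies. Here the \emph{growth rate} of a set of permutations is the reciprocal of the radius of convergence of its generating function by length.

Let $\mathcal{B}_k(\tau)$ be the set of $\tau$-avoiding permutations $\sigma$ with $\sigma_i\leq i+k$ for all $i$, and let $g_k(\tau)$ be its growth rate. We picture a permutation $\pi$ by drawing an arc from each $i$ to $\pi_i$. The gap between two consecutive integers is crossed by equally many rightward and leftward arcs. The first lemma uses a standard encoding of such diagrams; compare Foata and Zeilberger \cite{FZ}.

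\begin{lemma}\label{L:rational}
For every pattern $\tau$ and every $k\geq0$, the set $\mathcal{B}_k(\tau)$ has a rational generating function. So does the set of $\tau$-avoiding permutations with $\stat\leq k$, for $\stat\in\{\exc,\wexc\}$.
\end{lemma}

\begin{proof}
In each case, at most $k$ arcs cross any gap in each direction. Scan $i=1,\dots,n$, keeping the open arcs of each direction in a list ordered by the time of opening. Record whether $i$ is a fixed point. If it is not, record for each of the two arcs at $i$ whether it opens there or which place in its list it vacates. The permutations with at most $k$ arcs of each direction across every gap are thereby encoded bijectively by a regular language, with one letter for each position.

A finite automaton can count excedances or weak excedances up to $k$, and it can check that each rightward arc has length at most $k$. A nondeterministic finite automaton can detect $\tau$. It guesses $|\tau|$ arcs, loops included, follows them through the lists, and compares the order of their tails with the order of their heads. Regular languages are closed under complement and intersection, so each of our sets is encoded by a regular language.
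\end{proof}

\begin{lemma}\label{L:strict}
If $\tau$ is indecomposable and $|\tau|\geq3$, then $1\leq g_k(\tau)<g_{k+1}(\tau)$ for all $k\geq0$.
\end{lemma}

\begin{proof}
A permutation lies in $\mathcal{B}_k(\tau)$ exactly when all its components do. The generating function is therefore $1/(1-C_k(z))$, where $C_k$ counts the indecomposable members. Its radius of convergence $r$ is at most 1, since every $I_n$ is a member. Being rational with nonnegative coefficients, it tends to infinity as $z$ increases to $r$. Hence $C_k(r)=1$.

At least one of $J_{k+2}$ and $1\ominus I_{k+1}$ avoids $\tau$. This gives an indecomposable member of $\mathcal{B}_{k+1}(\tau)$ that is not in $\mathcal{B}_k(\tau)$. So $C_{k+1}(z)>1$ for some positive $z<r$, and the generating function of $\mathcal{B}_{k+1}(\tau)$ diverges there.
\end{proof}

Let $\rho'$ be $\rho$ with its first entry deleted if $\rho_1=|\rho|$, and let $\rho'=\rho$ otherwise. Let $G_k$ be the maximum of $g_k(\tau)$ over the components $\tau$ of $\rho'$.

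\begin{lemma}\label{L:sandwich}
Suppose that $\rho'$ has a component of length at least 3, and let $\stat\in\{\exc,\wexc\}$. For $k\geq1$, the growth rate $\gamma_k$ of the $\rho$-avoiding permutations with $\stat\leq k$ satisfies $G_{k-1}\leq\gamma_k\leq G_k$.
\end{lemma}

\begin{proof}
Let $\tau$ be a component of $\rho'$, and let $\sigma\in\mathcal{B}_{k-1}(\tau)$. If $\rho'=\rho$, then $J_k\ominus\sigma$ avoids $\rho$, since an occurrence that meets $J_k$ would begin with its maximum. If $\rho'\neq\rho$, then $I_k\ominus\sigma$ avoids $\rho$, since an occurrence can use at most one entry of $I_k$. Both permutations have weak excedances only in their first $k$ positions. This gives the lower bound.

For the upper bound, let $\pi\in\mathcal{S}_n(\rho)$ have at most $k$ excedances. For an interval $L\subseteq[n]$, let $\pi|_L$ be the pattern formed by the entries whose position and value both lie in $L$. Remove from $[n]$ the endpoints of all rightward arcs. This leaves at most $2k+1$ intervals.

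For each of these intervals $L$, the pattern $\pi|_L$ avoids $\rho'$. This is clear if $\rho'=\rho$. If $\rho=1\ominus\rho'$ and a rightward arc passes over $L$, then that arc supplies a larger entry to the left of $\pi|_L$. If no rightward arc passes over $L$, then $L$ consists of fixed points.

Write $\rho'=\tau_1\oplus\cdots\oplus\tau_r$ in components. Take the longest initial part $L_1$ of $L$ for which $\pi|_{L_1}$ avoids $\tau_1$, and remove the next point of $L$, if there is one. The pattern on the rest of $L$ avoids $\tau_2\oplus\cdots\oplus\tau_r$, so we can repeat this step. After removing at most $r-1$ points from each $L$, we are left with intervals $L'$ on which $\pi|_{L'}$ avoids some $\tau_j$.

No position in $L'$ is an excedance. At most $k$ of its positions hold values outside $L'$, since their arcs all cross the gap just before $L'$. It follows that $\pi|_{L'}\in\mathcal{B}_k(\tau_j)$.

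Every arc not used in one of the patterns $\pi|_{L'}$ touches or passes over a removed point. The number of removed points and the number of such arcs are bounded in terms of $k$ and $\rho$. So $\pi$ is determined by one of polynomially many choices, together with boundedly many members of the sets $\mathcal{B}_k(\tau_j)$ of total length at most $n$. Since $G_k\geq1$, this gives $\gamma_k\leq G_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:exc}]
We first show that $A_\rho^{\stat}$ is not D-algebraic under the hypotheses of Lemma \ref{L:sandwich}. Components of length at most 2 have $g_k(\tau)\leq1$, so $G_k$ is strictly increasing by Lemma \ref{L:strict}. Hence $\gamma_k$ takes infinitely many values. These values are bounded, because $|\mathcal{S}_n(\rho)|$ grows at most exponentially \cite{MT}.

Write $A_\rho^{\stat}(q,z)/(1-q)=\sum_kE_k(z)q^k$. By Lemma \ref{L:rational}, each $E_k$ is rational. Its coefficients are nonnegative integers, so $1/\gamma_k$ is a pole of least modulus by Pringsheim's theorem, and $\gamma_k$ is an algebraic integer by Fatou's lemma. The conjugates of $\gamma_k$ are also reciprocals of poles, so they have modulus at most $\gamma_k$.

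Suppose that $A_\rho^{\stat}$ is D-algebraic. Then $\sum_k E_k(z)q^k$ satisfies a nonzero polynomial differential equation in $q$ over $\mathbb{C}[q,z]$. Expanding its constants in a basis over $\mathbb{Q}$ gives such an equation over $\mathbb{Q}[q,z]$. By Lemma \ref{L:hurwitz}(b), the numbers $\gamma_k$ have bounded degree. Their minimal polynomials then have bounded degree and bounded integer coefficients. So there are only finitely many $\gamma_k$, a contradiction.

Now let $\rho$ be as in the theorem, and put $r=|\rho|$. If $\rho_1\neq r$, then $\rho'=\rho$ and the argument applies with $\stat=\exc$. If $\rho_r\neq1$, then $\rho^{-1}$ does not begin with $r$. The argument applies to $\rho^{-1}$ with $\stat=\wexc$, and \eqref{E:wexc} gives the result. Finally, suppose that $\rho_1=r$ and $\rho_r=1$. Since $\rho\neq321$, we have $r\geq4$. Then $\rho'$ ends in 1, so it is indecomposable of length at least 3, and the argument applies with $\stat=\exc$.
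\end{proof}

Together, the two theorems cover all but four patterns of each length $r\geq4$.

\begin{cor}
Let $r\geq4$, and let $\rho\in\mathcal{S}_r$ be different from the four patterns in \eqref{E:four}. Then at least one of $A_\rho^{\des}(q,z)$ and $A_\rho^{\exc}(q,z)$ is not D-algebraic.
\end{cor}

\begin{proof}
If some component of $\rho$ has length at least 3, apply Theorem \ref{T:exc}. Otherwise every component is 1 or 21. The patterns of this kind with no inner 21 are exactly those in \eqref{E:four}, and Theorem \ref{T:des} applies to the rest.
\end{proof}

\end{document}
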